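# Pac-Learning Recursive Logic Programs That Return One Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen's FORCE2 algorithm learns two-clause linear recursive *ij*-determinate programs in polynomial time, given a base-case test and a depth bound, provided the recursive call has no output variable. We study the cost of letting the call return the value of the function being defined. If this value is one bit, and the examples come from the function's domain, a new algorithm learns with $n^{O(\log n)}$ mistakes and in quasi-polynomial time, where $n$ is the number of background predicates. Its hypotheses are not logic programs. Our lower bounds hold for every hypothesis representation, even when the base clause and the recursive call are known. If learning with errors needs nearly exponential time, total one-bit programs have no polynomial-time learner. If a pseudorandom function of Boyle et al. has its conjectured security, the logarithmic exponent is optimal, and three-valued programs need stretched-exponential time. With unrestricted examples, partial one-bit programs are as hard to learn as DNF.

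## Introduction

Few classes of recursive logic programs are known to be learnable from random examples. A basic one is the class of two-clause linear recursive *ij*-determinate programs whose recursive call is *closed*, meaning that all of its arguments are bound before it is made. Cohen [1993] learns these with an algorithm called FORCE2, helped by two user-supplied functions, BASECASE and MAXDEPTH.

Closedness excludes a common idiom, in which a program calls itself and then uses the answer:

```
odd(L,Y) ← null(L), zero(Y).
odd(L,Y) ← components(L,X,L1), odd(L1,Z),
           flip_if_red(X,Z,Y),
           keep_if_green(X,Z,Y),
           keep_if_blue(X,Z,Y).
```

Here *components* splits a list into its head and tail, and $Y$ and $Z$ are bits. The literal *flip_if_red* says that $Y\ne Z$ if $X$ is red. The other two say that $Y=Z$ if $X$ is green or blue. When each element has exactly one color, the three constraints together determine $Y$, although none does alone. A learner cannot follow this program through an example, because the value of $Z$ depends on the constraints it is trying to learn.

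Cohen [1993] remarks, without details, that FORCE2 can be extended to non-closed two-clause programs. His later papers [Cohen, 1995a; 1995b] extend the closed case and show that several other relaxations are hard. To our knowledge, the cost of dropping closedness alone has not been determined. We give matching bounds for the smallest case, in which the call returns one bit.

**An upper bound.** One-bit programs are learnable in quasi-polynomial time when the examples come from the domain of the target function. The unknown value of $Z$ is handled by a communication protocol between the target and the example.

**Lower bounds.** Under either of two cryptographic assumptions, stated below, polynomial time is impossible even for total programs with the same shape as *odd*. Under the second, the exponent of our algorithm is optimal up to a constant factor, and a third return value makes the problem far harder. So, under either assumption, no polynomial-time extension of FORCE2 covers all non-closed two-clause linear *ij*-determinate programs.

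## The class of learnable programs

The background theory $K$ is a possibly infinite set of ground facts over $n\ge2$ predicates of arity at most $j$. As in [Cohen, 1995a], each predicate has one or more declared *modes*, which divide its positions into inputs and outputs. Every mode is *determinate*: two facts that agree on the inputs are identical. The learner reads $K$ by lookups in these modes, at unit cost.

Clauses contain no constants or function symbols. Head variables are distinct, and equality may be a background predicate. Each background literal must use a declared mode, with its new variables in the output positions. Head variables have depth zero, and a new variable is one deeper than the deepest input of the literal that introduces it [Muggleton and Feng, 1992]. All variables have depth at most $i$, and the target predicate has arity at most $j$. Both $i$ and $j$ are constants.

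A *$w$-valued program* has the form

$$p(\bar X,Y)\leftarrow \mathit{Base}.\qquad\qquad p(\bar X,Y)\leftarrow \mathit{Before},\ p(\bar X',Z),\ \mathit{After}.$$

Here *Base*, *Before* and *After* are conjunctions of background literals, subject to two requirements.

1. Neither $Y$ nor the new variable $Z$ occurs in *Before*, and $\bar X'$ consists of variables from $\bar X$ and *Before*.
2. For each input tuple $x$, at most one atom $p(x,y)$ is provable, and its $y$ lies in $\{0,\dots,w-1\}$.

The second requirement makes the recursive literal determinate. We write $f(x)=y$ for the resulting partial function, and call the program *total* if $f$ is defined on all inputs under consideration. A *one-bit program* is a 2-valued program. Examples are atoms $p(x,y)$, labeled by whether they are provable.

The learner has the same kind of help as FORCE2. Whenever $f(x)$ is defined, BASECASE$(x)$ says whether the base clause proves $p(x,f(x))$, and MAXDEPTH$(x)$ bounds the number of clause applications in a shortest proof. On other inputs their values are arbitrary.

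It is convenient to view clause bodies as sets, as in the bottom-clause construction of [Cohen, 1995a]. Each output position of a mode defines a partial function of the inputs. A *term* is built from $\bar X,Z,Y$ with these functions, nested at most $i$ deep. A *condition* is a background predicate applied to terms, and is false if any of its terms is undefined. There are $O(n)$ functions of bounded arity, so there are $n^{O(1)}$ terms and conditions.

Replacing each variable by the term that defines it turns the background literals of a clause into an equivalent conjunction of conditions. Let $U$ be the disjoint union of the possible conditions for the base clause (those without $Z$) and for the recursive clause. The target is then described by a set $S\subseteq U$ and a *call* $g$, which is the tuple of terms in $\bar X$ defining $\bar X'$. There are $n^{O(1)}$ candidate calls.

## The FORCEBIT learning algorithm

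The algorithm, shown in Figure 1, predicts the label of each example and changes its state only after a mistake. It tries the candidate calls in turn, as FORCE2 does. We describe its work for one call $g$.

**Traces.** The *trace* of $x$ is the sequence $x_0=x$, $x_{t+1}=g(x_t)$, ending at the first $x_d$ that satisfies BASECASE. We say that it exists if all these tuples are defined and $d<\text{MAXDEPTH}(x)$.

Each *step* $t$ has four sets $A^t_{zy}\subseteq U$, indexed by bits $z,y$. For $t<d$, the set $A^t_{zy}$ contains the recursive-clause conditions that are false when $(\bar X,Z,Y)=(x_t,z,y)$. The set $A^d_{zy}$ contains the base-clause conditions that are false when $(\bar X,Y)=(x_d,y)$. The learner can compute all these sets. The transition $z\to y$ is *open* at step $t$ if $S\cap A^t_{zy}=\emptyset$.

Let

$$\mathit{box}(t)=A^t_{00}\times A^t_{01}\times A^t_{10}\times A^t_{11}.$$

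Step $t$ has an open transition exactly when $\mathit{box}(t)$ is disjoint from $S^4$. The algorithm keeps a union $H\subseteq U^4$ of boxes taken from positive examples. A step is *covered* if its box is contained in $H$.

**Finding an open transition.** We use a form of the protocol of Aho, Ullman and Yannakakis [1983], familiar from the clique versus independent set problem [Yannakakis, 1991]. Two players know an ordered set $\Omega$ and a relation $G\subseteq\Omega\times\Omega$. Alice holds $R\subseteq\Omega$, and Bob holds $A_0,A_1\subseteq\Omega$. Put $\Gamma(b)=\{a:(a,b)\in G\}$.

The players start with $W=\Omega$ and $C=\emptyset$. An element $b\in\Omega$ is currently *light* if $|\Gamma(b)\cap W|\le|W|/2$, and *heavy* otherwise. They repeatedly use the first rule that applies.

1. If $W=\emptyset$, stop with output $(0,C)$.
2. If $A_1$ has a light element, Bob announces the least one, $b$. Replace $W$ by $W\cap\Gamma(b)$.
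3. If $R$ has a heavy element, Alice announces the least one, $b$. Replace $W$ by $W\setminus\Gamma(b)$ and $C$ by $C\cup\Gamma(b)$.
4. Stop with output $(1,C')$, where $C'$ is the set of heavy elements.

For step $t$ this procedure is run twice. The first run has

$$\Omega=U^2,\quad G=H,\quad R=S\times S,\quad A_z=A^t_{z0}\times A^t_{z1}.$$

Call its output $(z_t^*,C_t)$. The second run has

$$\Omega=U,\quad G=C_t,\quad R=S,\quad A_y=A^t_{z_t^*y}.$$

Call the bit it outputs $y_t^*$. Lemma 2 will show that, for the true call, $z_t^*\to y_t^*$ is open at every covered step.

A *transcript* $\tau$ is the pair of sequences of announcements. Given $H$, it determines which rule was used at each point, and hence the output bits $z_\tau,y_\tau$. Let $\alpha_\tau\in\{0,1\}$ indicate that Alice's announcements and silences in $\tau$ are those prescribed by her input. Let $\beta^t_\tau$ indicate the same for Bob at step $t$. Then $\alpha_\tau\beta^t_\tau=1$ for the actual transcript and for no other. The learner can compute $\beta^t_\tau$. It does not know $\alpha_\tau$, but this value depends only on $S$ and $H$.

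**Linear forms.** We work over $\mathbb F_2$. Vectors have one special coordinate, with unit vector $e$, one coordinate for each transcript $\tau$, and one for each pair $(\tau,a)$ with $a\in U$. The unknown vector $\alpha$ has entry 1 in the special coordinate, $\alpha_\tau$ at $\tau$, and $\alpha_\tau[a\in S]$ at $(\tau,a)$. Brackets denote truth values.

The learner computes the following vectors, whose unlisted entries are zero.

- The vector $\zeta_t$ has entry $\beta^t_\tau z_\tau$ at each $\tau$.
- The vector $\eta_t$ has entry $\beta^t_\tau y_\tau$ at each $\tau$.
- For $a\in U$, the vector $u_{t,a}$ has entry $\beta^t_\tau\,[a\in A^t_{1-z_\tau,\,1-y_\tau}]$ at each $(\tau,a)$.

Finally, for $c\in\{0,1\}$, put

$$v_t=\eta_t+\sum_{r<t}(\zeta_r+\eta_r),\qquad Q(t,a,c)=u_{t,a}\,(v_t+ce)^{\mathsf T}.$$

The algorithm keeps a linear space $L$ of matrices, each standing for an equation $\alpha^{\mathsf T}Q\alpha=0$.

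```
program FORCEBIT
  g := the first candidate call;  H := ∅;  L := {0}
  for each example p(x,y) do
    if x has no trace under g then
      predict false;  on a mistake, next-call
    elseif some step is not covered by H then
      predict false
      on a mistake, add every box(t) to H and set L := {0}
    elseif Q(t,a,c) ∈ L for all t, a, c then
      predict false;  on a mistake, next-call
    else
      (t,a,c) := the lexicographically first triple with Q(t,a,c) ∉ L
      predict true iff y ≠ c
      on a mistake, L := span(L ∪ {Q(t,a,c)})
    endif
  endfor
end

subroutine next-call
  g := the next candidate call;  H := ∅;  L := {0}
end
```

Figure 1: The FORCEBIT algorithm

## Formal results

Call an input $x$ *blocked* if $f(x)$ is undefined, although its trace under the true call exists and every step has an open transition. Such an input fails only because a step rejects the particular value returned to it.

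An input in the domain of $f$ is never blocked. Nor is any input of a closed program, once we give that program a dummy result by adding *zero*$(Y)$ to both clauses. The next theorem therefore covers total programs, input-output examples of partial programs, and closed programs.

**Theorem 1** *Let the target be a one-bit program. On any sequence of examples with no blocked input, FORCEBIT makes $n^{O(\log n)}$ mistakes. It processes $p(x,y)$ in time $n^{O(\log n)}(1+\mathrm{MAXDEPTH}(x))$.*

The proof uses three lemmas. In Lemmas 1 and 3, $g$ is the true call.

**Lemma 1** *If $f(x)$ is defined, then the trace exists and each $y_t=f(x_t)$ is defined. For $t<d$, the transition $y_{t+1}\to y$ is open at step $t$ if and only if $y=y_t$. At step $d$, the transition $z\to y$ is open if and only if $y=y_d$.*

**Proof.** Suppose $f(x_t)$ is defined and BASECASE$(x_t)$ is false. A shortest proof of $p(x_t,y_t)$ then uses the recursive clause, so $x_{t+1}$ and $f(x_{t+1})$ are defined and have a shorter proof. This gives the trace and the bound on $d$. It also shows that the stated transitions are open. An open transition from $y_{t+1}$ to any other value would prove a second result for $x_t$, contrary to requirement 2. The same holds at step $d$. ∎

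**Lemma 2** *For any $H$ there are $|U|^{O(\log|U|)}$ transcripts. If $H\cap S^4=\emptyset$ and step $t$ is covered, then $z_t^*\to y_t^*$ is open.*

**Proof.** Each announcement at least halves $|W|$. A run thus has at most $\log_2|\Omega|+1$ announcements, each an element of $\Omega$. This gives the count.

Consider a run in which $G\cap(R\times R)=\emptyset$ and $A_0\times A_1\subseteq G$. We claim that its output $(y,C)$ satisfies

$$A_y\subseteq C\quad\text{and}\quad R\cap C=\emptyset.\tag{1}$$

Throughout the run, $A_0\subseteq W\cup C$ and $R\cap C=\emptyset$. Rule 2 preserves this because $A_0\subseteq\Gamma(b)$ for $b\in A_1$. Rule 3 preserves it because $\Gamma(b)\cap R=\emptyset$ for $b\in R$. So (1) holds if the run stops by rule 1. If it stops by rule 4, every element of $A_1$ is heavy and no element of $R$ is, and (1) holds again.

The first run meets the hypotheses of the claim by assumption. Conclusion (1) for the first run gives exactly the hypotheses for the second. Conclusion (1) for the second run says that $S$ is disjoint from $A^t_{z_t^*y_t^*}$. ∎

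Say that the pair $(t,a)$ *fires* if $\langle\alpha,u_{t,a}\rangle=1$.

**Lemma 3** *Suppose that $f(x)$ is defined, $H\cap S^4=\emptyset$, and every step is covered. Then some pair fires. If $(t,a)$ is the lexicographically first such pair, then $f(x)=\langle\alpha,v_t\rangle$.*

**Proof.** Let $B_t=A^t_{1-z_t^*,\,1-y_t^*}$. Only the actual transcript has $\alpha_\tau\beta^t_\tau=1$, so

$$\langle\alpha,\zeta_t\rangle=z_t^*,\qquad \langle\alpha,\eta_t\rangle=y_t^*,\qquad \langle\alpha,u_{t,a}\rangle=[a\in S\cap B_t].$$

By Lemma 2, $z_t^*\to y_t^*$ is open. We apply Lemma 1 in three cases.

- Suppose $t<d$ and $S\cap B_t=\emptyset$. Then $1-z_t^*\to1-y_t^*$ is also open. For either value of $y_{t+1}$ we get $y_t=y_{t+1}+z_t^*+y_t^*$.
- Suppose $t<d$ and $S\cap B_t\neq\emptyset$. If $y_{t+1}=z_t^*$, then $y_t=y_t^*$. Otherwise the transition from $y_{t+1}$ to $1-y_t^*$ is not open, and again $y_t=y_t^*$.
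- At $t=d$ we have $y_d=y_d^*$. No transition to $1-y_d^*$ is open, so $S\cap B_d\ne\emptyset$.

Thus some pair fires. For the least $t$ with $S\cap B_t\neq\emptyset$,

$$f(x)=y_0=y_t^*+\sum_{r<t}(z_r^*+y_r^*)=\langle\alpha,v_t\rangle.\qquad ∎$$

**Proof of Theorem 1.** We first show that the true call is never discarded. While it is in use we maintain two invariants: $H\cap S^4=\emptyset$, and $\alpha^{\mathsf T}Q\alpha=0$ for all $Q\in L$. Both hold initially.

If $x$ has no trace, then $f(x)$ is undefined by Lemma 1, and the prediction is correct.

If some step is uncovered and the prediction is wrong, the example is positive. By Lemma 1 each step has an open transition, so the added boxes are disjoint from $S^4$. The vector $\alpha$ changes with $H$, but $L$ is reset. Both invariants survive.

Now suppose that every step is covered. Each box is then disjoint from $S^4$, so each step has an open transition. Since $x$ is not blocked, $f(x)$ is defined and Lemma 3 applies. Observe that

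$$\alpha^{\mathsf T}Q(t,a,c)\,\alpha=\langle\alpha,u_{t,a}\rangle\,\big(\langle\alpha,v_t\rangle+c\big).\tag{2}$$

For a pair that fires, (2) is nonzero for one value of $c$, and that matrix is outside $L$. Hence the third branch of Figure 1 is not taken, and the selected pair comes no later than the first pair that fires.

A mistake in the last branch means that $f(x)=c$. If the selected pair does not fire, the first factor of (2) is zero. If it fires, it is the first to do so, and the second factor is zero by Lemma 3. The update therefore preserves the invariants.

Let $M=n^{O(\log n)}$ bound the length of the vectors. Under any call, true or not, a mistake strictly enlarges $H$, raises the dimension of $L$, or discards the call. Each of the $n^{O(1)}$ calls thus accounts for at most $(|U|^4+1)(M^2+1)$ mistakes. Processing a step requires evaluating the conditions, enumerating the transcripts, and Gaussian elimination in dimension at most $M^2$. This takes time $n^{O(\log n)}$. ∎

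The standard conversion to pac-learning [Angluin, 1988] gives the following.

**Corollary 1** *One-bit programs are pac-learnable, with unrestricted hypotheses, under every distribution that avoids blocked inputs. For error $\epsilon$ and confidence $1-\delta$, the sample size is $n^{O(\log n)}\epsilon^{-1}\log(2/\delta)$. The time per example is as in Theorem 1.*

The same bounds hold for any constant number $m$ of base clauses and of recursive clauses, provided the latter share one call and requirement 2 still holds. By distributivity, a disjunction of $m$ conjunctions of conditions is a conjunction of $m$-fold disjunctions. We can take these $n^{O(1)}$ disjunctions as the new conditions.

## Negative results

Let $N$ bound the number of predicates, the size of each example, and its MAXDEPTH. A learner *runs in time $T(N)$* if, with probability $9/10$, it finds a hypothesis of error at most $1/10$, taking time $T(N)$ to learn and to make a prediction. Any representation is allowed. Corollary 1 achieves $T(N)=N^{O(\log N)}$.

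We use two assumptions, separately. The first is nearly exponential hardness of learning with errors [Regev, 2009].

**Assumption LWE.** There are a modulus $4<q\le\lambda^{O(1)}$ and a distribution of noise $\xi$, with $\Pr[|\xi|>q/8]\le2^{-\lambda}$, for which the following holds. For no $\epsilon>0$ can an algorithm running in time $2^{\lambda^{1-\epsilon}}$ distinguish samples $(\mathbf a,\langle\mathbf a,s\rangle+\xi)$ from uniform samples with advantage $1/4$. Here $s\in\mathbb Z_q^\lambda$ is a random secret, and each sample has fresh noise and a fresh uniform $\mathbf a$.

A typical choice is a prime $q\approx\lambda^2$ with Gaussian noise of standard deviation $\lambda$.

The second assumption concerns *match parities*. The key is a tuple $(s_1,\dots,s_m)$ of $D$-bit strings, and the input is another such tuple. The value is $\sum_b[x_b=s_b] \bmod 2$.

**Assumption MP.** For some polynomial $m(D)$, no algorithm learns match parities under all distributions, to error $1/10$ with probability $2/3$, in time $2^{o(D)}$.

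Boyle et al. [2020] conjecture that their variable-density LPN function

$$F_s(x)=\bigoplus_{d=1}^{D}\ \bigoplus_{b=1}^{B}\ \bigwedge_{l=1}^{d}(x_{dbl}\oplus s_{dbl}),$$

for a suitable $B$ polynomial in $D$, is pseudorandom on uniform inputs against time $2^{\Omega(D)}$; see also [Couteau and Ducros, 2023]. Each conjunction tests whether a key string equals the complement of an input string. After complementing and padding, $F_s$ is a match parity, so their conjecture implies Assumption MP.

**Theorem 2** *Suppose total one-bit programs with $i=2$ and $j=3$ are learnable in time $T(N)$, when the base clause and the recursive call are given.*

*(a) Under Assumption LWE, $T(N)$ is not $N^{O((\log N)^\gamma)}$ for any $\gamma<1/2$.*

*(b) Under Assumption MP, $T(N)$ is not $N^{o(\log N)}$.*

The next theorem shows that Theorem 1 needs both its restriction to two values and a restriction on the examples, unless the problems named in it become much easier.

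**Theorem 3** *Again let $i=2$ and $j=3$, with the base clause and the recursive call given.*

*(a) Under Assumption MP, there is a $c>0$ such that total 3-valued programs are not learnable in time $2^{N^c}$.*

*(b) If blocked inputs are allowed, learning DNF reduces in polynomial time to learning one-bit programs.*

All four reductions use one construction. Suppose that each *letter* $\ell$ and *key* $s$ determine a partial map $\Phi(\ell,s)$ from $\{0,\dots,w-1\}$ to itself. A *rectangle* $\rho$ consists of a set of letters and a set of keys on whose product $\Phi$ equals one map $h_\rho$. A *cover* is a family of rectangles whose products together contain every pair $(\ell,s)$.

**Lemma 4** *A cover by $r$ rectangles yields a theory with $r+3$ predicates and, for each key $s$, a $w$-valued program $P_s$ with $i=2$ and $j=3$. On a list of letters, $P_s$ starts from 0 and applies the maps $\Phi(\ell,s)$, from the last letter to the first. The theory, base clause, call, BASECASE and MAXDEPTH do not depend on $s$.*

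**Proof.** Besides *null* and *components* on lists of letters, and *zero*, include a predicate $q_\rho$ for each rectangle, with all positions inputs. For a letter $\ell$ and values $z,y<w$, let $q_\rho(\ell,z,y)$ hold if $\ell$ is not a letter of $\rho$, or if $h_\rho(z)=y$. The program $P_s$ is

$$p(L,Y)\leftarrow \mathit{null}(L),\ \mathit{zero}(Y).$$

$$p(L,Y)\leftarrow \mathit{components}(L,X,L'),\ p(L',Z),\ \bigwedge_{\rho\,:\ s\text{ is a key of }\rho}q_\rho(X,Z,Y).$$

When $X=\ell$, each $q_\rho$ in this clause either allows every pair of values or says that $Y=\Phi(\ell,s)(Z)$. At least one says the latter, because the rectangles form a cover. So $P_s$ computes the stated function. BASECASE tests for the empty list, and MAXDEPTH is the length plus one. ∎

In each use of Lemma 4, membership of a letter in a rectangle is decidable in time polynomial in $N$, so the reduction can answer the learner's lookups. Only $N^{O(1)}$ facts concern the letters and suffixes of one example. The lower bounds therefore also hold when each example carries its own facts, as in [Cohen, 1995b].

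**Proof of Theorem 2.** We use maps of the form $z\mapsto z+\phi(\ell,s)$ over $\mathbb F_2$. Then $P_s$ is total and returns the sum of $\phi$ over its list.

Consider a $k\times k$ array in which some cells are marked as *mismatches*. For a set $I$ of rows, let $\phi_I=1$ if every row in $I$ contains a mismatch, and $\phi_I=0$ otherwise. A set has an odd number of subsets only when it is empty. Applying this to the set of rows with a mismatch gives

$$\sum_I\phi_I=[\text{there is no mismatch}]\pmod 2.\tag{3}$$

The useful feature of $\phi_I$ is that either of its values can be certified by inspecting $k$ of the $k^2$ cells.

*(a)* Let $k=\lceil\lambda^{1/3}\rceil$. Pad $\mathbf a$ and $s$ with zeros and cut them into $k^2$ blocks of length $k$, one for each cell $\kappa$. A letter is a triple $(\mathbf a,\mathbf c,I)$ with $\mathbf c\in\mathbb Z_q^{k\times k}$. Cell $\kappa$ is a mismatch if $\langle\mathbf a_\kappa,s_\kappa\rangle\ne\mathbf c_\kappa$, and $\phi$ is $\phi_I$.

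Choose a set $J$ of $k$ cells, and values for the blocks $s_\kappa$ with $\kappa\in J$. For every letter, these values determine which cells of $J$ are mismatches. Form two rectangles, whose keys are the keys with the chosen values.

- The first has the letters for which $J$ is a row in $I$ with no mismatch. Here $\phi=0$.
- The second has the letters for which $J$ contains a mismatch in every row of $I$. Here $\phi=1$.

These rectangles form a cover of size at most $2(k^2q^k)^k$.

Call a residue *far* if its distance from 0 in $\mathbb Z_q$ exceeds $q/4$. Given a pair $(\mathbf a,b')$, list all letters $(\mathbf a,\mathbf c,I)$ for which $b'-\sum_\kappa\mathbf c_\kappa$ is far. There are at most $q^{k^2}2^k$ of them. By (3), the sum over $I$ vanishes unless $\mathbf c$ is the true array of partial inner products. So $P_s$ returns 1 on this list exactly when $b'-\langle\mathbf a,s\rangle$ is far. We may take $N=2^{O(\lambda^{2/3}\log\lambda)}$.

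Given a sample $(\mathbf a,b)$, choose a random bit $\mu$ and form the list for $(\mathbf a,\,b+\mu\lfloor q/2\rfloor)$. Give the atom $p(\mathit{list},1)$ the label $\mu$. Train the learner on such examples, enforcing its time bound, and accept if it predicts the label of one fresh example.

Suppose $T(N)=N^{O((\log N)^\gamma)}$ with $0\le\gamma<1/2$. Since $\frac23(1+\gamma)<1$, this test takes time at most $2^{\lambda^{1-\epsilon}}$ for some $\epsilon>0$ and all large $\lambda$. On LWE samples, a label agrees with $P_s$ whenever $|\xi|\le q/8$. All labels then agree with probability $1-o(1)$, and the test accepts with probability at least $0.81-o(1)$. On uniform samples, $\mu$ is independent of its list, and the test accepts with probability at most $1/2$. This contradicts Assumption LWE.

*(b)* Let $k=\lceil\sqrt D\rceil$, and pad each string to a $k\times k$ array of bits. Write $x^r$ for row $r$ of $x$. A letter is a triple $(b,x,I)$ with $1\le b\le m$. Its mismatches are the cells where $x$ differs from $s_b$, and $\phi$ is $\phi_I$. Map the input $(x_1,\dots,x_m)$ to the list of all $m2^k$ letters $(b,x_b,I)$. By (3), $P_s$ returns the match parity.

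To cover the pairs with $\phi=0$, choose $b$, a row $r$, and $v\in\mathbb F_2^k$. Take the keys with $s_b^r=v$, and the letters $(b,x,I)$ with $r\in I$ and $x^r=v$. This uses $mk2^k$ rectangles.

For $\phi=1$, naming a mismatch in each row would cost a factor $k^k$, so we hash instead. Choose $2k^22^k$ arrays $\theta\in\mathbb F_2^{k\times k}$ independently at random. For fixed nonzero vectors $\delta^1,\dots,\delta^k$, one random array satisfies $\langle\theta^r,\delta^r\rangle=1$ for all $r$ with probability $2^{-k}$. By a union bound, every such tuple is served by some chosen array, except with probability at most $2^{k^2}\exp(-2k^2)\le2^{-k^2}$.

For each $b$, each chosen $\theta$, and each $c\in\mathbb F_2^k$, form a rectangle. Its keys satisfy $\langle\theta^r,s_b^r\rangle=c_r$ for all $r$. Its letters $(b,x,I)$ satisfy $\langle\theta^r,x^r\rangle\ne c_r$ for all $r\in I$. Clearly $\phi=1$ on this rectangle. Conversely, every pair with $\phi=1$ lies in one of these rectangles: take $\delta^r=x^r+s_b^r$ for $r\in I$, and any nonzero vector for the other rows.

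The cover has size $O(mk^24^k)$, so we may take $N=2^{O(\sqrt D)}$. A learner running in time $N^{o(\log N)}$ would learn match parities in time $2^{o(D)}$, with probability at least $9/10-2^{-D}$. This contradicts Assumption MP. ∎

**Proof of Theorem 3.** Let keys be bit strings. A letter consists of a test "$s_l=\sigma$" and a partial map $h$. It acts as $h$ if the test holds, and as the identity otherwise. Fixing $l$, the value of $s_l$, and the resulting map defines a rectangle. For $w\le3$ this gives a cover of size linear in the key length.

We describe lists in the order in which their letters act. For a set $E$ of tests, let $E{:}h$ be the list with one letter for each test in $E$, all with map $h$. If $h\circ h=h$, this list acts as $h$ when some test holds, and as the identity otherwise. Two complementary tests apply any map unconditionally. Let $(a\mapsto b)$ be the map that sends $a$ to $b$ and fixes all other values.

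*(a)* On the values 0 and 1, the list

$$E{:}(0\mapsto2),\quad E{:}(1\mapsto0),\quad E{:}(2\mapsto1)$$

acts as a swap if some test holds, and as the identity otherwise. Follow it by an unconditional swap of 0 and 1. Let $E$ contain, for each position, the test that $s_b$ differs from $x_b$ there. The combined list adds $[x_b=s_b]$ to the current bit. Concatenating over $b$ computes the match parity with total maps, and $N\le D^C$ for some constant $C$. Any $c<1/C$ now gives the claim.

*(b)* By complementation it suffices to learn CNF. Use one key bit for each pair of a clause index and a literal, recording whether the literal is in that clause. For an assignment $x$, let $E_b$ contain the tests that clause $b$ includes a given literal, one for each literal true under $x$.

For each $b$ in turn, apply $E_b{:}(0\mapsto1)$. Then unconditionally apply the partial map that sends 1 to 0 and is undefined on 0. The program returns 0 if $x$ satisfies every clause, and is undefined otherwise. So $p(\mathit{list},0)$ has the same label as $x$. ∎

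## Concluding remarks

Under Assumption MP, the value returned by a single recursive call separates three levels of difficulty. Closed programs take polynomial time [Cohen, 1993]. Total one-bit programs take time $N^{O(\log N)}$, and the exponent cannot be reduced to $o(\log N)$. Total 3-valued programs cannot be learned in time $2^{N^c}$, for some $c>0$.

The closest earlier algorithms learn width-two branching programs [Ergün et al., 1995; Bshouty et al., 1996]. The decomposition into resets and parities in Lemma 3 is familiar from that setting, and those papers prove DNF-hardness results analogous to Theorem 3. There, each node reads an observed variable. Here, each transition is guarded by an unknown conjunction, and a unique outcome is promised only for the value actually returned. Lemmas 2 and 3 bridge this gap, and Theorem 2 shows that, under either assumption, it cannot be bridged in polynomial time. Learning by growing a linear span follows Helmbold et al. [1992].

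The lower bounds also borrow known ideas. Learning a decryption function is the method of Kearns and Valiant [1994]. Storing a string in the target and a computation in the example is the idea behind Cohen's [1996] dual DFA problem. The function $\phi_I$ is a form of list non-equality, which separates deterministic from nondeterministic communication [Mehlhorn and Schmidt, 1982; Fürer, 1987]. Our use of LWE was prompted by Vardi's [2026] hardness results for juntas.

Our hard programs determine their result through several constraints acting together. The lower bounds do not apply to the narrower class in which determinate background literals compute the result directly from the inputs and the returned value, which may be the extension Cohen had in mind. It also remains open whether LWE alone gives the full exponent $\log N$, where Theorem 2(a) gives nearly $\sqrt{\log N}$.

## References

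(Aho et al., 1983) A. Aho, J. Ullman, and M. Yannakakis. On notions of information transfer in VLSI circuits. In *STOC*, 1983.

(Angluin, 1988) D. Angluin. Queries and concept learning. *Machine Learning*, 2(4), 1988.

(Boyle et al., 2020) E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, and P. Scholl. Correlated pseudorandom functions from variable-density LPN. In *FOCS*, 2020.

(Bshouty et al., 1996) N. Bshouty, C. Tamon, and D. Wilson. On learning width two branching programs. In *COLT*, 1996.

(Cohen, 1993) W. Cohen. Pac-learning a restricted class of recursive logic programs. In *AAAI*, 1993.

(Cohen, 1995a) W. Cohen. Pac-learning recursive logic programs: efficient algorithms. *JAIR*, 2, 1995.

(Cohen, 1995b) W. Cohen. Pac-learning recursive logic programs: negative results. *JAIR*, 2, 1995.

(Cohen, 1996) W. Cohen. The dual DFA learning problem: hardness results for programming by demonstration and learning first-order representations. In *COLT*, 1996.

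(Couteau and Ducros, 2023) G. Couteau and C. Ducros. Pseudorandom correlation functions from variable-density LPN, revisited. In *PKC*, 2023.

(Ergün et al., 1995) F. Ergün, S. R. Kumar, and R. Rubinfeld. On learning bounded-width branching programs. In *COLT*, 1995.

(Fürer, 1987) M. Fürer. The power of randomness for communication complexity. In *STOC*, 1987.

(Helmbold et al., 1992) D. Helmbold, R. Sloan, and M. Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21(2), 1992.

(Kearns and Valiant, 1994) M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

(Mehlhorn and Schmidt, 1982) K. Mehlhorn and E. Schmidt. Las Vegas is better than determinism in VLSI and distributed computing. In *STOC*, 1982.

(Muggleton and Feng, 1992) S. Muggleton and C. Feng. Efficient induction of logic programs. In *Inductive Logic Programming*. Academic Press, 1992.

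(Regev, 2009) O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

(Vardi, 2026) G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

(Yannakakis, 1991) M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.
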